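\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}

\title{A Short Convergence Proof for\\ Federated Compositional Deep AUC Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning on imbalanced data can be carried out by maximizing the AUC score, which leads to a compositional minimax problem. Zhang et al.\ (2023) proposed the LocalSCGDAM algorithm for this problem and derived its linear speedup through fifteen lemmas. We prove their theorem with three short lemmas. A change of variables turns the dual momentum update into two moving averages. One tracking inequality then controls every estimator on the individual devices, and only the consensus error of the primal variable needs a separate bound. The proof covers all the original step sizes and gives a slightly better bound. Like the original proof, it assumes homogeneous data. This hypothesis is missing from the printed theorem, and we show that it cannot be dropped.
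\end{abstract}

\section{Introduction}

In federated learning, $K$ devices train a common model by taking local steps and averaging their variables once every $p$ iterations. When one class is rare, the area under the ROC curve (AUC) is a better training target than classification error. AUC maximization has a minimax formulation \cite{ying}, and composing it with a gradient step on the cross-entropy loss improves the features learned by a deep network \cite{yuan}.

Zhang, Zhang, Yang, Souvenir and Gao \cite{zhang} brought this model to federated learning with their local stochastic compositional gradient descent ascent with momentum (LocalSCGDAM) algorithm. Their main theorem gives the rate $O(1/\sqrt{KT})$ after $T$ iterations. Its proof bounds six consensus errors and derives separate recursions for the inner estimate, both momenta and the dual iterate. It also imports a dual descent lemma from \cite{gao21}, and finally balances the coefficients of the two momentum norms. This leads us to ask: \textbf{can one estimate do the work of all these recursions?}

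We show that it can. Our contributions are the following.
\begin{itemize}
\item We give a tracking inequality for a moving average that is periodically averaged across devices. It bounds the \emph{local} errors directly, and already contains the factor $1/K$ behind the linear speedup.
\item We write the dual update as two such moving averages around a contraction. The theorem follows from four applications of the tracking inequality and the usual descent inequality.
\item We recover the theorem of \cite{zhang} under weaker step-size conditions, with $6$ in place of its constant $24$ and without its higher powers of $p\eta$.
\end{itemize}

\section{Related Work}

\paragraph{Imbalanced Data Classification.}
The compositional minimax problem behind deep AUC maximization was analyzed on a single machine in \cite{gao21,yuan,deng}. The basic error recursion for a moving-average estimator is due to Wang et al.\ \cite{wang}. The short argument closest to ours is that of Guo et al.\ \cite{guo}, from which we take the descent step and the idea of comparing the primal momentum directly with the gradient of the primal objective. Their minimax algorithm has no inner function, dual momentum or local updates.

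\paragraph{Federated Learning.}
Linear speedup with local momentum was established by Yu et al.\ \cite{yu} for minimization and by Sharma et al.\ \cite{sharma} for minimax problems. After \cite{zhang}, other algorithms were developed for decentralized \cite{gao23} and multi-level \cite{zhang24} compositional minimax problems. We know of no other proof of the theorem of \cite{zhang}. Khanduri et al.\ \cite{khanduri} showed that federated averaging can fail when the inner functions differ across devices. Remark~\ref{rem:hom} below is an example of the same kind.

\paragraph{Momentum as Averaging.}
Momentum is known to be equivalent to a moving average of auxiliary iterates \cite{sebbouh,defazio}. We use a variant in which the auxiliary sequence is itself a moving average with the same weight. The deterministic single-machine identity appears, read in the opposite direction, in O'Donoghue \cite[Appendix A]{odonoghue}, where it serves to exhibit cycles. Splitting a linear recursion into bias and noise parts is standard. Chaining bounds on norms of whole sequences is the small-gain method, used in distributed optimization by Nedi\'c et al.\ \cite{nedic}. What we add is the combination of these tools with periodic averaging, so that one lemma handles both estimation and consensus.

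\section{Preliminaries}

\subsection{Compositional Deep AUC Maximization}

The model of \cite{yuan} has the form $\min_x\max_y f(g(x),y)$. The vector $x$ holds the network weights and two auxiliary scalars. The inner function $g$ applies one cross-entropy gradient step to the weights. The outer function $f$ is the AUC loss of \cite{ying}, which is strongly concave in $y$. We use only the general properties listed next.

\subsection{Problem Setup}

The federated problem is
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^{d_1}}\max_{y\in\mathbb{R}^{d_2}} f(g(x),y),\qquad
f=\frac1K\sum_{k=1}^K f^{(k)},\qquad g=\frac1K\sum_{k=1}^K g^{(k)} .
\end{equation}
Device $k$ has unbiased oracles $g^{(k)}(x;\xi)$, $\nabla g^{(k)}(x;\xi)$, $\nabla_g f^{(k)}(h,y;\zeta)$ and $\nabla_y f^{(k)}(h,y;\zeta)$, where $\nabla_g$ is the gradient in the first argument. The samples $\xi_t^{(k)},\zeta_t^{(k)}$ are mutually independent. Assumptions~\ref{as:smooth}--\ref{as:concave} are those of \cite{zhang}, and hold for every $k$ and all arguments.

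\begin{assumption}\label{as:smooth}
$\nabla_g f^{(k)}$ and $\nabla_y f^{(k)}$ are $L_f$-Lipschitz in $(h,y)$, and $\nabla g^{(k)}$ is $L_g$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:moment}
$\E\|\nabla_g f^{(k)}(h,y;\zeta)\|^2\le C_f^2$ and $\E\|\nabla g^{(k)}(x;\xi)\|^2\le C_g^2$. In particular, $\|\nabla_g f^{(k)}\|\le C_f$ and $\|\nabla g^{(k)}\|\le C_g$.
\end{assumption}

\begin{assumption}\label{as:var}
Both oracles for $f^{(k)}$ have variance at most $\sigma_f^2$. The oracles for $g^{(k)}$ and $\nabla g^{(k)}$ have variance at most $\sigma_g^2$ and $\sigma_{g'}^2$, respectively.
\end{assumption}

\begin{assumption}\label{as:concave}
$f^{(k)}(h,\cdot)$ is $\mu$-strongly concave, where $\mu>0$. In particular, $\mu\le L_f$.
\end{assumption}

The proof in \cite{zhang} also invokes a ``homogeneous data distribution assumption'', in its Lemmas 3, 8 and 15. We state it explicitly.

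\begin{assumption}\label{as:hom}
$f^{(k)}=f$ and $g^{(k)}=g$ for every $k$.
\end{assumption}

\noindent\textbf{Notation:} A \emph{stack} $m=(m^{(1)},\dots,m^{(K)})$ holds one vector per device, and $\bar m$ is its mean. A single vector is identified with the stack of its $K$ copies. Functions and oracles act on stacks device by device. For a random stack and for a sequence of random stacks, respectively, put
\[
|m|^2=\frac1K\sum_{k=1}^K\E\|m^{(k)}\|^2,\qquad
\|m\|_T^2=\frac1T\sum_{t=0}^{T-1}|m_t|^2 .
\]
If a sequence starts at $t=1$, its term at $t=0$ counts as zero. Both are $L^2$ norms. The averaging map $Jm=\bar m$ fixes single vectors and does not increase $|\cdot|$. We write $\E_t$ for expectation conditional on the samples with time index less than $t$.

\section{Methodology}

We first write LocalSCGDAM \cite[Algorithm 1]{zhang} as a recursion on stacks. Let $x_t,y_t,h_t,u_t,v_t$ be the local variables with index $t$, recorded \emph{before} they are averaged. This convention does not affect $\bar x_t$. Put $W_t=J$ if $t-1\in\{p,2p,\dots\}$, and $W_t=\mathrm{Id}$ otherwise. Define
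\[
G_t=\nabla g(x_t;\xi_t)^\top\nabla_g f(h_t,y_t;\zeta_t),\qquad
H_t=\nabla_y f(h_t,y_t;\zeta_t).
\]
All devices start at the same point $(x_0,y_0)$, with $h_0=g(x_0;\xi_0)$, $u_0=G_0$ and $v_0=H_0$. Given positive parameters $\eta,\alpha,\beta_x,\beta_y,\gamma_x,\gamma_y$, the updates for $t\ge1$ are
\begin{equation}\label{eq:alg}
\begin{aligned}
x_t&=W_t(x_{t-1}-\gamma_x\eta\,u_{t-1}),\qquad
y_t=W_t(y_{t-1}+\gamma_y\eta\,v_{t-1}),\\
h_t&=(1-\alpha\eta)W_th_{t-1}+\alpha\eta\,g(x_t;\xi_t),\\
u_t&=(1-\beta_x\eta)W_tu_{t-1}+\beta_x\eta\,G_t,\\
v_t&=(1-\beta_y\eta)W_tv_{t-1}+\beta_y\eta\,H_t .
\end{aligned}
\end{equation}
In particular, $\bar x_t=\bar x_{t-1}-\gamma_x\eta\,\bar u_{t-1}$.

Both $h$ and $u$ have the form $m_t=(1-a)W_tm_{t-1}+a\cdot(\text{input})$. Lemma~\ref{lem:two} shows that $y$ and $z=y+\theta v$ have this form too, for a suitable $\theta$. The input of $y$ is the previous $z$, and the input of $z$ is a gradient ascent step from $y$. We compare each of these four sequences with a function of $\bar x_t$. Such a target is common to all devices, so communication cannot increase the error. Moreover, noise that entered at least $p$ steps ago has already been averaged over the devices. Lemma~\ref{lem:track} turns these two observations into a bound.

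\section{Theoretical Analysis}

Define
\[
y_*(x)=\arg\max_y f(g(x),y),\qquad \Phi(x)=f(g(x),y_*(x)),\qquad
L_\Phi=\frac{2C_g^2L_f^2}{\mu}+C_fL_g ,
\]
and let $x_*$ minimize $\Phi$. As in \cite{zhang}, constants in $O(\cdot)$ may depend on the constants in the assumptions and on $\alpha,\beta_x,\beta_y,\gamma_x,\gamma_y$. They do not depend on $\eta,p,K,T,x_0,y_0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:hom} hold, and suppose that
\begin{equation}\label{eq:steps}
\begin{gathered}
\eta\le\min\Big\{\frac1{2\gamma_xL_\Phi},\frac1\alpha,\frac1{\beta_x},\frac1{\beta_y}\Big\},\qquad
\gamma_y\le\frac{\beta_y}{4L_f},\\
\gamma_x\le\frac1{20}\min\Big\{\frac{\alpha\mu}{C_g^2L_f^2},\frac{\gamma_y\mu^2}{C_g^2L_f^2},\frac{\beta_x}{L_\Phi}\Big\}.
\end{gathered}
\end{equation}
Then, for all integers $p,K,T\ge1$, LocalSCGDAM satisfies
\begin{equation}\label{eq:main}
\begin{aligned}
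\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Phi(\bar x_t)\|^2
&\le\frac{2(\Phi(x_0)-\Phi(x_*))}{\gamma_x\eta T}
+\frac{6C_g^2L_f^2}{\gamma_y\eta\mu T}\|y_0-y_*(x_0)\|^2\\
&\quad+O\Big(\frac\eta K\Big)+O\Big(\frac1{\eta T}\Big)+O(p^2\eta^2).
\end{aligned}
\end{equation}
\end{theorem}

\begin{corollary}[Theorem 1 of \cite{zhang}]\label{cor:source}
Let Assumptions~\ref{as:smooth}--\ref{as:hom} hold, and suppose that
\begin{align*}
\eta&\le\min\Big\{\frac1{2\gamma_xL_\Phi},\frac1{10p^2\gamma_yL_f},\frac1\alpha,\frac1{\beta_x},\frac1{\beta_y},1\Big\},\qquad
\gamma_y\le\min\Big\{\frac1{6L_f},\frac{3\mu\beta_y^2}{400L_f^2},\frac{3\beta_x^2}{16\mu}\Big\},\\
\gamma_x&\le\min\Big\{\frac{\alpha\mu}{100C_g^2L_f\sqrt{1+6L_f^2}},\
\frac{\beta_x}{32\sqrt{C_g^4L_f^2+C_f^2L_g^2}},\
\frac{\beta_y\mu}{144C_g^2L_f^2},\\
&\hspace{5em}\frac{\sqrt\alpha\,\mu}{24C_g\sqrt{100C_g^2L_f^4+2C_g^2\mu^2}},\
\frac{\gamma_y\mu^2}{20C_g^2L_f^2}\Big\}.
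\end{align*}
Then \eqref{eq:main} holds. Hence so does the bound of \cite{zhang}, which has $24$ in place of $6$ and the additional terms $O(p^4\eta^4)+O(p^6\eta^6)+O(p^8\eta^8)+O(p^{10}\eta^{10})$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:proof}.

\begin{remark}
For large $T$, take $\eta=\Theta(\sqrt{K/T})$ and $p=\Theta(T^{1/4}/K^{3/4})$. The right side of \eqref{eq:main} is then $O(1/\sqrt{KT})$, with $O(K^{3/4}T^{3/4})$ communication rounds. For small $\epsilon$, it falls below $\epsilon^2$ after $O(1/(K\epsilon^4))$ samples per device and $O(1/\epsilon^3)$ rounds, as in \cite{zhang}. Appendix~\ref{app:ext} lowers the number of rounds to $O(K/\epsilon^2)$.
\end{remark}

\begin{remark}\label{rem:hom}
The conclusion is false under Assumptions~\ref{as:smooth}--\ref{as:concave} alone. Take $K=2$, scalar variables, exact oracles, and
\[
g^{(1)}(x)=2\sin x,\quad g^{(2)}(x)=0,\quad f^{(1)}(h,y)=-y^2/2,\quad f^{(2)}(h,y)=2h-y^2/2 .
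\]
These four assumptions hold and $\Phi(x)=\sin x$. On each device one factor of $G_t$ vanishes, so $x$ never moves. From $x_0=0$, the left side of \eqref{eq:main} equals $1$. For fixed $p$ and $\eta=T^{-1/2}$, both our bound and that of \cite{zhang} tend to $0$. Assumption~\ref{as:hom} can nevertheless be weakened for the outer functions; see Appendix~\ref{app:ext}.
\end{remark}

\paragraph{Challenges.}
Two difficulties account for most of the original proof. The first is the disagreement between devices. Our error norms include it, so we need no consensus bounds for $g,h,u,v$ or $y$. The second is the feedback between the dual iterate and its momentum. In the variables $(y,z)$ this feedback is a single scalar contraction, and we never estimate the size or the error of $v$. There is also a smaller point: $h_t$ and $\nabla g(x_t;\xi_t)$ use the same sample, so they cannot be treated as independent. The Cauchy--Schwarz inequality handles this without an extra error term.

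\section{Conclusion}

LocalSCGDAM consists of a descent step and four periodically averaged moving averages. One tracking inequality for such averages yields its convergence rate and linear speedup, over a range of step sizes that contains the original one.

\appendix

\section{Proof}\label{app:proof}

We work under the hypotheses of Theorem~\ref{thm:main} and put $U=\|\bar u\|_T$. All iterates are square integrable, by induction on $t$. We will use the triangle inequality in the plane in the form
\begin{equation}\label{eq:tri}
\sqrt{(A+A')^2+(B+B')^2}\le\sqrt{A^2+B^2}+A'+B'\qquad(A,A',B,B'\ge0).
\end{equation}
The first lemma collects standard facts (compare \cite{lin,gao21}).

\begin{lemma}\label{lem:basic}
For $0<\tau\le1/L_f$ and all $x,h,y$,
\begin{equation}\label{eq:contract}
\|y+\tau\nabla_yf(h,y)-y_*(x)\|\le(1-\tau\mu)\|y-y_*(x)\|+\tau L_f\|h-g(x)\| .
\end{equation}
The map $y_*$ is $(C_gL_f/\mu)$-Lipschitz. Moreover, $\nabla\Phi(x)=\nabla g(x)^\top\nabla_gf(g(x),y_*(x))$, and $\nabla\Phi$ is $L_\Phi$-Lipschitz.
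\end{lemma}

\begin{proof}
The function $\omega(y)=\frac12\|y\|^2+\tau f(g(x),y)$ satisfies
\[
0\le\langle\nabla\omega(y)-\nabla\omega(y'),y-y'\rangle\le c\|y-y'\|^2\quad\text{for all }y,y',
\]
with $c=1-\tau\mu$. Any $C^1$ function with this property has a $c$-Lipschitz gradient \cite[Theorem 2.1.5]{nesterov}. Since $\nabla\omega$ fixes $y_*(x)$, we obtain \eqref{eq:contract} for $h=g(x)$. Assumption~\ref{as:smooth} extends it to all $h$. The choice $h=g(x')$, $y=y_*(x')$ gives $\mu\|y_*(x')-y_*(x)\|\le L_fC_g\|x'-x\|$.

Next, $\Phi(x')-\Phi(x)$ lies between the values of $f(g(x'),y)-f(g(x),y)$ at $y=y_*(x)$ and at $y=y_*(x')$. Letting $x'\to x$ and using the continuity of $y_*$ gives the formula for $\nabla\Phi$. By that formula, its Lipschitz constant is at most $C_fL_g+C_gL_f(C_g+C_gL_f/\mu)\le L_\Phi$.
\end{proof}

\begin{lemma}[Tracking]\label{lem:track}
Let $0<a\le1$ and
\[
m_t=(1-a)W_tm_{t-1}+a(q_t+n_t)\qquad(t\ge1),
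\]
where the vectors $n_t^{(k)}$, indexed by $(t,k)$, are pairwise orthogonal in $L^2$ and $\E\|n_t^{(k)}\|^2\le\sigma^2$. Let $r_t=\psi(\bar x_t)$, where $\psi$ is $\Lambda$-Lipschitz. Then
\[
\|m-r\|_T\le\sqrt{\|q-r\|_T^2+\frac{|m_0-r_0|^2}{aT}}+\frac{\Lambda\gamma_x\eta}{a}\,U+\sigma\sqrt{\frac aK+pa^2}.
\]
The same bound holds with $q_t-r_{t-1}$ in place of $q_t-r_t$ on the right side.
\end{lemma}

\begin{proof}
Since $W_tr_{t-1}=r_{t-1}$, the error $e_t=m_t-r_t$ obeys $e_t=(1-a)W_te_{t-1}+a(b_t+n_t)$, where
\[
b_t=q_t-r_t-\tfrac{1-a}{a}(r_t-r_{t-1})=q_t-r_{t-1}-\tfrac1a(r_t-r_{t-1}).
\]
In either version, $\|b\|_T\le\|q-r\|_T+\Lambda\gamma_x\eta U/a$. By linearity $e=e'+e''$, where $e'$ starts at $e_0$ and has input $b$, while $e''$ starts at $0$ and has input $n$.

Convexity gives $|e'_t|^2\le(1-a)|e'_{t-1}|^2+a|b_t|^2$. Summing over $1\le t<T$ yields
\[
\|e'\|_T^2\le\|b\|_T^2+|e_0|^2/(aT).
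\]
For the other part,
\begin{equation}\label{eq:unroll}
e''_t=a\sum_{j=1}^t(1-a)^{t-j}\,W_t\cdots W_{j+1}\,n_j .
\end{equation}
The summands are orthogonal. The product $W_t\cdots W_{j+1}$ is $\mathrm{Id}$ or $J$, and it is $J$ whenever $t-j\ge p$. Since $|n_j|^2\le\sigma^2$ and $|Jn_j|^2\le\sigma^2/K$,
\[
|e''_t|^2\le a^2\sigma^2\Big(p+\frac1K\sum_{i\ge0}(1-a)^{2i}\Big)\le\sigma^2\Big(pa^2+\frac aK\Big).
\]
The claim follows from $\|e\|_T\le\|e'\|_T+\|e''\|_T$ and \eqref{eq:tri}.
\end{proof}

\begin{lemma}[Momentum as two averages]\label{lem:two}
Put $a=1-\sqrt{1-\beta_y\eta}$, $\theta=\gamma_y\eta/a$, $\tau=(2-a)\theta$ and $z_t=y_t+\theta v_t$. Then, for $t\ge1$,
\begin{equation}\label{eq:two}
y_t=(1-a)W_ty_{t-1}+a\,W_tz_{t-1},\qquad
z_t=(1-a)W_tz_{t-1}+a\,(y_t+\tau H_t).
\end{equation}
Moreover, $\beta_y\eta/2\le a\le\beta_y\eta$ and $\gamma_y/\beta_y\le\theta\le\tau\le4\gamma_y/\beta_y\le1/L_f$.
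\end{lemma}

\begin{proof}
The inequalities follow from $\beta_y\eta=a(2-a)$, $0<a\le1$ and \eqref{eq:steps}. The first identity is the update of $y$, because $a\theta=\gamma_y\eta$. That update also gives $W_tz_{t-1}-y_t=(1-a)\theta W_tv_{t-1}$. Hence
\[
z_t-y_t=\theta v_t=(1-a)^2\theta W_tv_{t-1}+a(2-a)\theta H_t=(1-a)(W_tz_{t-1}-y_t)+a\tau H_t ,
\]
which is the second identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $y_t^*=y_*(\bar x_t)$ and define the four tracking errors
\[
\Err_h=\|h-g(\bar x)\|_T,\quad \Err_y=\|y-y^*\|_T,\quad \Err_z=\|z-y^*\|_T,\quad \Err_u=\|u-\nabla\Phi(\bar x)\|_T .
\]
Also put
\[
X=\|x-\bar x\|_T,\qquad \delta^2=\frac1{\eta T}+\frac\eta K+p\eta^2+X^2,\qquad
D=\frac{\|y_0-y_0^*\|^2}{\gamma_y\eta\mu T}.
\]
By \eqref{eq:alg}, $x_t$ and $y_t$ depend only on samples with index less than $t$. Each noise vector $n_t^{(k)}$ below is a function of those samples and of $(\xi_t^{(k)},\zeta_t^{(k)})$, and satisfies $\E_tn_t^{(k)}=0$. By independence, these vectors are pairwise orthogonal. We will always have $a=\Theta(\eta)$ and $\sigma=O(1)$. So in Lemma~\ref{lem:track} the noise term contributes $O(\delta)$, and by \eqref{eq:tri} so does any $O(1)$ part of the initial error.

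\medskip\noindent\textbf{Step 1: the inner function.}
Apply Lemma~\ref{lem:track} to $h$, with $\psi=g$, $q_t=g(x_t)$ and $\sigma=\sigma_g$. Here $\|q-r\|_T\le C_gX$ and $|h_0-g(x_0)|\le\sigma_g$. Therefore
\begin{equation}\label{eq:h}
\Err_h\le\frac{\gamma_xC_g}{\alpha}U+O(\delta).
\end{equation}

\medskip\noindent\textbf{Step 2: the dual variable.}
Take $a,\theta,\tau$ from Lemma~\ref{lem:two}, and put
\[
\rho=\tau\mu\in(0,1],\qquad S=\frac{\|y_0-y_0^*\|^2}{aT},\qquad R=\frac{C_gL_f\gamma_x\eta}{\mu a}U .
\]
We apply Lemma~\ref{lem:track} with $\psi=y_*$ to both recursions in \eqref{eq:two}. The first has no noise, and $|W_tz_{t-1}-y_{t-1}^*|\le|z_{t-1}-y_{t-1}^*|$. The second version of the lemma gives
\[
\Err_y\le\sqrt{\Err_z^2+S}+R .
\]
For the second recursion take $q_t=y_t+\tau\nabla_yf(h_t,y_t)$ and $\sigma=\tau\sigma_f$. Using \eqref{eq:contract} with steps $\tau$ and $\theta$, respectively,
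\[
\|q-y^*\|_T\le(1-\rho)\Err_y+\tau L_f\Err_h,\qquad
|z_0-y_0^*|\le\|y_0-y_0^*\|+\theta(L_f\sigma_g+\sigma_f).
\]
The lemma and \eqref{eq:tri} give
\[
\Err_z\le\sqrt{(1-\rho)^2\Err_y^2+S}+\tau L_f\Err_h+R+O(\delta).
\]
Combining the two bounds by \eqref{eq:tri}, we get $\Err_y\le\varphi(\Err_y)+B$, where
\[
\varphi(s)=\sqrt{(1-\rho)^2s^2+2S},\qquad B=\tau L_f\Err_h+2R+O(\delta).
\]
The function $\varphi$ is $(1-\rho)$-Lipschitz. At $s_0=\sqrt{2S/\rho}$ it satisfies $\varphi(s_0)=s_0\sqrt{(1-\rho)^2+\rho}\le s_0$. Hence either $\Err_y\le s_0$ or $\Err_y\le s_0+(1-\rho)(\Err_y-s_0)+B$. In both cases $\Err_y\le s_0+B/\rho$. Since $a\rho\ge a\theta\mu=\gamma_y\eta\mu$ and $1/\rho\le\beta_y/(\gamma_y\mu)$, this gives
\begin{equation}\label{eq:y}
\Err_y\le\sqrt{2D}+\frac{L_f}{\mu}\Err_h+\frac{2\gamma_xC_gL_f}{\gamma_y\mu^2}U+O(\delta).
\end{equation}

\medskip\noindent\textbf{Step 3: the primal momentum.}
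Integrating first over $\zeta_t^{(k)}$ and then over $\xi_t^{(k)}$ shows that $\E\|G_t^{(k)}\|^2\le C_f^2C_g^2$. Apply Lemma~\ref{lem:track} to $u$, with $\psi=\nabla\Phi$, $q_t=\E_tG_t$ and $\sigma=C_fC_g$. The initial error is at most $2C_fC_g$. With $w_t=\nabla_gf(g(\bar x_t),y_t^*)$, we have on each device
\begin{equation}\label{eq:bias}
q_t-\nabla\Phi(\bar x_t)=\E_t\big[\nabla g(x_t;\xi_t)^\top(\nabla_gf(h_t,y_t)-w_t)\big]+(\nabla g(x_t)-\nabla g(\bar x_t))^\top w_t .
\end{equation}
By the conditional Cauchy--Schwarz inequality, the first term has squared norm at most
\[
C_g^2L_f^2\,\E_t\big[\|h_t-g(\bar x_t)\|^2+\|y_t-y_t^*\|^2\big].
\]
Thus $\|q-r\|_T\le C_gL_f(\Err_h+\Err_y)+C_fL_gX$, and
\[
\Err_u\le C_gL_f(\Err_h+\Err_y)+\frac{\gamma_xL_\Phi}{\beta_x}U+O(\delta).
\]
Insert \eqref{eq:y} and \eqref{eq:h}, and use $1\le L_f/\mu$. By \eqref{eq:steps}, the resulting coefficient of $U$ is at most
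\[
\gamma_x\Big(\frac{2C_g^2L_f^2}{\alpha\mu}+\frac{2C_g^2L_f^2}{\gamma_y\mu^2}+\frac{L_\Phi}{\beta_x}\Big)\le\frac{2+2+1}{20}=\frac14 .
\]
Therefore
\begin{equation}\label{eq:u}
\Err_u\le C_gL_f\sqrt{2D}+\tfrac14U+O(\delta).
\end{equation}

\medskip\noindent\textbf{Step 4: descent.}
Smoothness of $\Phi$ and $\gamma_x\eta L_\Phi\le\frac12$ give
\[
\Phi(\bar x_{t+1})\le\Phi(\bar x_t)-\frac{\gamma_x\eta}{2}\Big(\|\nabla\Phi(\bar x_t)\|^2+\tfrac12\|\bar u_t\|^2-\|\bar u_t-\nabla\Phi(\bar x_t)\|^2\Big).
\]
Take expectations and sum over $t$. As $J$ does not increase $|\cdot|$,
\begin{equation}\label{eq:descent}
\|\nabla\Phi(\bar x)\|_T^2\le\frac{2(\Phi(x_0)-\Phi(x_*))}{\gamma_x\eta T}+\Err_u^2-\tfrac12U^2 .
\end{equation}
By \eqref{eq:u}, $\Err_u^2\le6C_g^2L_f^2D+\frac3{16}U^2+O(\delta^2)$, so the terms in $U^2$ can be dropped.

It remains to bound $X$. The stack $x_t-\bar x_t$ vanishes when $t=0$ or $W_t=J$, and otherwise changes by $-\gamma_x\eta(u_{t-1}-\bar u_{t-1})$. It is therefore a sum of at most the last $p$ such increments. Each $u_t^{(k)}$ is a convex combination, with deterministic weights, of vectors $G_j^{(k')}$. Hence
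\begin{equation}\label{eq:x}
X\le p\gamma_x\eta\|u-\bar u\|_T\le p\gamma_x\eta\|u\|_T\le p\gamma_x\eta\,C_fC_g .
\end{equation}
Thus $\delta^2=O(1/(\eta T)+\eta/K+p^2\eta^2)$, which proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
We check \eqref{eq:steps}. The condition on $\eta$ is assumed. Multiply the first assumed bound on $\gamma_y$ by each of the other two, and use $\mu\le L_f$. This gives
\[
\gamma_y\le\frac{\beta_y}{\sqrt{800}\,L_f}\le\frac{\beta_y}{4L_f},\qquad \gamma_y\mu\le\frac{\beta_x}{\sqrt{32}} .
\]
The first and last assumed bounds on $\gamma_x$ imply the first two in \eqref{eq:steps}. The second and last give
\[
\gamma_xL_\Phi=\gamma_xC_fL_g+\frac{2\gamma_xC_g^2L_f^2}{\mu}
\le\frac{\beta_x}{32}+\frac{\gamma_y\mu}{10}
\le\Big(\frac1{32}+\frac1{10\sqrt{32}}\Big)\beta_x<\frac{\beta_x}{20}. \qedhere
\]
\end{proof}

\section{Two Refinements}\label{app:ext}

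Neither refinement is needed for Theorem~\ref{thm:main} or Corollary~\ref{cor:source}.

\paragraph{Fewer Communication Rounds.}
Keep the hypotheses of Theorem~\ref{thm:main}. The mean of a stack is the single vector closest to it, so $\|u-\bar u\|_T\le\Err_u$. By \eqref{eq:x}, $X\le p\gamma_x\eta\,\Err_u$. Hence there is a constant $c_0>0$, with the same dependence as those in $O(\cdot)$, such that for $p\eta\le c_0$ the contribution of $X$ to \eqref{eq:u} is at most $\Err_u/4$. Moving it to the left and squaring gives
\[
\Err_u^2\le11C_g^2L_f^2D+\tfrac13U^2+O\Big(\frac1{\eta T}+\frac\eta K+p\eta^2\Big).
\]
By \eqref{eq:descent}, the bound \eqref{eq:main} then holds with $11$ in place of $6$ and $O(p\eta^2)$ in place of $O(p^2\eta^2)$. For small $\epsilon$ we may take $\eta=\Theta(K\epsilon^2)$, $T=\Theta(1/(K\epsilon^4))$ and $p=\lfloor c_0/(K\eta)\rfloor$. This reaches accuracy $\epsilon^2$ in $O(K/\epsilon^2)$ rounds.

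\paragraph{Different Outer Functions.}
Theorem~\ref{thm:main} remains true, with constants depending also on $\varsigma$, if Assumption~\ref{as:hom} is replaced by
\[
g^{(k)}=g\ \text{ for all }k,\qquad \frac1K\sum_{k=1}^K\|\nabla_yf^{(k)}(g(x),y_*(x))\|^2\le\varsigma^2\ \text{ for all }x .
\]
Indeed, Lemma~\ref{lem:basic} still applies to the mean $f$. Its proof gives \eqref{eq:contract} for $f^{(k)}$ once $\tau\nabla_yf^{(k)}(g(x),y_*(x))$ is subtracted inside the norm on the left. In Step 2, the initial error of $z$ therefore grows by at most $\theta\varsigma$, and $q_t^{(k)}-y_t^*$ has the extra term $\tau\nabla_yf^{(k)}(g(\bar x_t),y_t^*)$. In Step 3, take $w_t^{(k)}=\nabla_gf^{(k)}(g(\bar x_t),y_t^*)$. Then \eqref{eq:bias} has the extra term $\nabla g(\bar x_t)^\top(w_t^{(k)}-\bar w_t)$.

Both extra terms are stacks with zero mean and norm $O(1)$. Treat each as a third input in the linear decomposition of Lemma~\ref{lem:track}. Since $J$ annihilates it, at most $p$ summands survive in the expansion \eqref{eq:unroll}. Its contribution is thus $O(p\eta)$. After adding $p^2\eta^2$ to $\delta^2$, the rest of the proof is unchanged.

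\end{document}
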